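\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[square]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sig}{\operatorname{sig}}
\newcommand{\tw}{\tilde{\omega}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}
\newcommand{\pf}{\par\smallskip\noindent\textit{Proof. }}
\newcommand{\done}{\hfill$\blacksquare$\par\medskip}

\title{A Short Proof of Local Convergence and FTISS for\\ Adaptive Bearing-Only Formation Tracking Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained stability proof for the adaptive bearing-only formation control law of Cheah and Deghat. The target is any infinitesimally rigid formation in 2D or 3D, and the leaders are stationary or share a constant velocity. Near the target, the error dynamics is finite-time input-to-state stable (FTISS) for small inputs. The error tends to zero if the agents start near the target and one of the two gains is large enough for the constant disturbances and the leader velocity. The proof uses one Taylor expansion and one differential inequality. A counterexample shows that the convergence claim, originally stated without restrictions on initial positions or disturbances, is false in that generality. For arbitrary collision-free solutions we give a necessary and sufficient condition for convergence.
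\end{abstract}

\section{Introduction}

In elevation angle-based formation control, introduced in \citep{CS}, an agent measures the angle subtended by a rod or ball carried by each neighbor. These angles determine inter-agent distances, so neither a common frame nor communication is needed. \citet{CDb} proposed a leader-follower law of this kind. It combines fractional-power feedback, used for finite-time shape control in \citep{SMDA}, with integral action, used against constant disturbances in \citep{ZZ}. Their main result (Theorem 3, which contains their Theorems 1 and 2) asserts that the formation error tends to zero and that its dynamics is FTISS.

Their proof imports three results: an eigenvalue bound from \citep{CDa}, LaSalle's principle, and the FTISS-Lyapunov theorem of \citep{HJF}. The geometric difficulty lies in the first, which bounds a semidefinite quadratic form from below by its smallest positive eigenvalue. Such a bound fails on the kernel of the form, and the formation error can lie in that kernel. The eigenvalue also varies with the configuration.

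Local estimates of the required kind are known for leaderless formations. The gradient law was analyzed by center manifold theory in \citep{KBF}, and minimally and non-minimally rigid targets were treated in turn in \citep{SMAC}. \citet{TZS} work on the manifold of feasible edge lengths. Closest to our Lemma 1 is the gradient inequality of \citet{SS}, whose proof also uses invariance under rigid motions. It bounds the gradient with respect to all agents, whereas only the followers' components are available here.

The contributions of this paper are the following.

\smallskip\noindent
($i$) We prove local convergence and local FTISS without any of the three imported results. Rigidity enters through one fixed matrix, so no eigenvalue is tracked along trajectories and no manifold of edge lengths is constructed. Redundant edges, and the rotation left free by collinear leaders in 3D, need no separate treatment.

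\smallskip\noindent
($ii$) We show that a local formulation is unavoidable. The definition of FTISS in \citep{CDb} is already local, and the convergence proof there assumes a compact invariant set around the target. The convergence statement, however, is printed without restrictions, and read literally it is false. It can fail with no disturbance, and it can fail for agents that start exactly at the target.

\smallskip\noindent
($iii$) For arbitrary gains, constant disturbances and initial positions, we show that the error of a collision-free solution tends to zero exactly when the solution accumulates neither at a collision nor at a false equilibrium.

\smallskip
The individual tools are classical. The functions $V_1$ and $V$ below and their derivatives are those of \citep{CDb}. The finite-time integration follows \citep{BB}, and the limit point argument is the one behind Barbalat's lemma. Expanding a gradient at a nearest minimizer is a standard route to the Polyak--{\L}ojasiewicz inequality \citep{RB}, whose link with input-to-state stability is studied in \citep{So}.

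\medskip\noindent\textit{Notations:}
We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_\infty$ for its essential supremum over time, and $s_+=\max\{s,0\}$. Fix $\alpha\in(0,1)$. The vector $\sig(a)^\alpha$ has entries $\operatorname{sign}(a_k)|a_k|^\alpha$. Since $|a_k|^{1+\alpha}\ge a_k^2\|a\|^{\alpha-1}$ for $a\ne0$,
\begin{equation}\label{sig}
a^\top\sig(a)^\alpha\ge\|a\|^{1+\alpha}.
\end{equation}

\section{Preliminaries}

\subsection{Graphs and Elevation Angle Rigidity}

Let $p_1,\dots,p_n\in\R^d$, with $d\in\{2,3\}$ and $n\ge3$, be the positions of agents joined by an undirected graph $\mathcal G=(\mathcal V,\mathcal E)$. The neighbors of $i$ form the set $\mathcal N_i$. For each edge put
\[
g_{ij}=\frac{p_j-p_i}{\|p_j-p_i\|},\qquad f_{ij}=\frac{\|p_j-p_i\|}{\rho},
\]
where $\rho>0$ is the rod height in 2D or the ball radius in 3D. In terms of the elevation angle $\theta_{ij}$, the number $f_{ij}$ equals $\cot\theta_{ij}$ in 2D and $1/\sin(\theta_{ij}/2)$ in 3D. The vector $f_E$ lists the $f_{ij}$. It is smooth except at \emph{collisions}, where two neighbors coincide. Agent $i$ has a fixed orientation $Q_i\in\mathrm{SO}(d)$, and ${}^ia=Q_i^\top a$ denotes a vector $a$ expressed in its frame.

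A framework $(\mathcal G,p)$ is \emph{infinitesimally (elevation angle) rigid} if every $\xi$ in the kernel of $\partial f_E/\partial p$ has the form
\begin{equation}\label{rigid}
\xi_i=Ap_i+b\quad(i\in\mathcal V),\qquad A^\top=-A,\quad b\in\R^d.
\end{equation}
This is the standard notion, equivalent to $\operatorname{rank}(\partial f_E/\partial p)=dn-d(d+1)/2$ \citep{AR,CS}. It forces $\mathcal G$ to be connected.

\subsection{Finite-time Input-to-State Stability}

\head{Definition 1 \citep{HJF}.} \textit{An error $z$ driven by an input $v$ is FTISS if, for all initial states near the target and all measurable $v$ with $\|v\|_\infty$ small, every solution exists for $t\ge0$ and obeys}
\[
\|z(t)\|\le\vartheta(\|z(0)\|,t)+\varphi(\|v\|_\infty).
\]
\textit{Here $\varphi$ and $\vartheta(\cdot,0)$ are continuous, strictly increasing and zero at zero. The function $\vartheta(s,\cdot)$ decreases continuously and vanishes from a time $T(s)$ on, where $T$ is continuous and $T(0)=0$.}

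\medskip
Away from collisions, the vector fields below are continuous in the state but need not be Lipschitz. Our statements concern every maximal solution. We use only that solutions exist locally, and that a maximal solution confined to a compact collision-free set exists for all $t\ge0$.

\section{FTISS Formation Control with Stationary Leaders}

\subsection{Problem Formulation}

The agents are divided into leaders $\mathcal V_l=\{1,\dots,n_l\}$, with $2\le n_l<n$, and followers $\mathcal V_f$. They obey
\begin{equation}\label{plant}
\dot p_i=0\quad(i\in\mathcal V_l),\qquad \dot p_i=u_i+\omega_i\quad(i\in\mathcal V_f),
\end{equation}
where the disturbances $\omega_i\in\R^d$ are constant and unknown. The formation error is $z_e=f_E-f_E^*$. We use the assumptions of \citep{CDb}, making explicit that the leaders occupy their places in the target.

\medskip\noindent
\textit{Assumption 1: The graph is undirected, and follower $i$ obtains ${}^ig_{ij}$ and $f_{ij}$, $j\in\mathcal N_i$, from its local bearings.}

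\smallskip\noindent
\textit{Assumption 2: $f_E^*=f_E(p^*)$ for an infinitesimally rigid framework $(\mathcal G,p^*)$ of distinct points, with $p_i^*=p_i(0)$ for each leader.}

\smallskip\noindent
\textit{Assumption 3: The solution considered reaches no collision in finite time.}

\medskip
Assumption 3 is needed only for statements about arbitrary initial data. In the local results it is part of the conclusion.

\subsection{The Control Law in Gradient Form}

The law of \citep{CDb}, with gains $k_p,k_e>0$, is
\begin{equation}\label{law}
{}^iu_i=k_p\sig\Bigl(\sum_{j\in\mathcal N_i}{}^ig_{ij}(f_{ij}-f_{ij}^*)\Bigr)^\alpha-{}^i\hat\omega_i,
\qquad
{}^i\dot{\hat\omega}_i=-k_e\sum_{j\in\mathcal N_i}{}^ig_{ij}(f_{ij}-f_{ij}^*),
\end{equation}
with $\hat\omega_i(0)=0$. Stack the followers' positions into $x$, their target positions into $x^*$, and the vectors $\hat\omega_i-\omega_i$ into $\tw$. Regard $z_e$ as a function of $x$, and set
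\[
V_1=\frac\rho2\|z_e\|^2,\qquad R=\frac{\partial z_e}{\partial x},\qquad \gamma=\nabla V_1=\rho R^\top z_e.
\]
The block of $\gamma$ belonging to follower $i$ is $-\sum_{j\in\mathcal N_i}g_{ij}(f_{ij}-f_{ij}^*)$. With $Q=\operatorname{diag}(Q_i)_{i\in\mathcal V_f}$, the closed loop is therefore
\begin{align}
\dot x&=-k_pQ\sig(Q^\top\gamma)^\alpha-\tw,\label{x}\\
\dot{\tw}&=k_e\gamma.\label{w}
\end{align}
Since $Q$ is orthogonal, \eqref{sig} and \eqref{x} give the basic inequality
\begin{equation}\label{basic}
\dot V_1\le-k_p\|\gamma\|^{1+\alpha}-\gamma^\top\tw.
\end{equation}
A \emph{false equilibrium} is a collision-free $x$ with $\gamma=0$ and $z_e\ne0$.

\subsection{Stability Analysis}

Let $\cT$ be the set of images of $x^*$ under the rotations that fix every leader. The only geometric estimate we need is the following, proved in the Appendix.

\head{Lemma 1.} \textit{Under Assumption 2, there are a bounded open set $\cB\supset\cT$ with collision-free closure and constants $c,\varepsilon>0$, depending only on the target framework, its leaders and $\rho$, such that}
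\begin{equation}\label{key}
\|\gamma\|\ge c\|z_e\|\ \text{ on }\overline{\cB},\qquad \|z_e\|\ge\varepsilon\ \text{ on }\partial\cB.
\end{equation}

\head{Theorem 1.} \textit{Consider \eqref{plant} with the law \eqref{law} under Assumptions 1 and 2.}

\smallskip\noindent
\textit{(a) A solution satisfying Assumption 3 has $z_e\to0$ if and only if no limit point of $x(t)$, as $t\to\infty$, is a collision or a false equilibrium.}

\smallskip\noindent
\textit{(b) Every solution with}
\begin{equation}\label{init}
x(0)\in\cB,\qquad \|z_e(0)\|^2+\frac{\|\tw(0)\|^2}{\rho k_e}<\varepsilon^2
\end{equation}
\textit{exists for all $t\ge0$, stays in $\cB$, and has $z_e\to0$.}

\pf By \eqref{w} and \eqref{basic}, the function $V=V_1+\|\tw\|^2/(2k_e)$ satisfies
\begin{equation}\label{energy}
\dot V\le-k_p\|\gamma\|^{1+\alpha}.
\end{equation}
Hence $z_e$ and $\tw$ are bounded, and so are $\gamma$ and $\dot x$. Since $\mathcal G$ is connected, $x$ is bounded too. Thus only a collision can end a solution in finite time.

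(a) Let $\bar x$ be a collision-free limit point. As its speed is bounded, $x(t)$ spends infinite time in every ball around $\bar x$. If $\gamma(\bar x)\ne0$, then \eqref{energy} would drive $V\ge0$ to $-\infty$. So every limit point with $z_e\ne0$ is a collision or a false equilibrium. Conversely, $z_e\ne0$ at all such configurations. Since $x$ is bounded, (a) follows.

(b) By \eqref{init} and \eqref{energy}, $\|z_e\|<\varepsilon$ at all times, so $x$ never reaches $\partial\cB$. By Lemma 1, $\overline{\cB}$ contains no collision and no false equilibrium. Now apply (a). \done

For the finite-time estimate, define
\[
\kappa=\frac{(1-\alpha)k_pc^{1+\alpha}}{2\rho},\qquad
\vartheta(s,t)=\bigl(s^{1-\alpha}-\kappa t\bigr)_+^{1/(1-\alpha)},\qquad
\varphi(s)=\frac1c\Bigl(\frac{2s}{k_p}\Bigr)^{1/\alpha}.
\]
These functions are as in Definition 1, with $T(s)=s^{1-\alpha}/\kappa$.

\head{Theorem 2.} \textit{Under Assumptions 1 and 2, let $\tw$ be any bounded measurable input in \eqref{x}, and let $x(0)\in\cB$. As long as $x$ has not left $\overline{\cB}$,}
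\begin{equation}\label{ftiss}
\|z_e(t)\|\le\max\bigl\{\vartheta(\|z_e(0)\|,t),\ \varphi(\|\tw\|_\infty)\bigr\}.
\end{equation}
\textit{If $\|z_e(0)\|<\varepsilon$ and $\varphi(\|\tw\|_\infty)<\varepsilon$, the solution exists and stays in $\cB$ for all $t\ge0$. Hence the error dynamics is FTISS in the sense of Definition 1.}

\pf Write $y=\|z_e\|$ and $\beta=\varphi(\|\tw\|_\infty)$. When $y>\beta$, Lemma 1 gives $\|\gamma\|\ge cy>c\beta$, and so $\|\tw\|_\infty\le\frac12k_p\|\gamma\|^\alpha$. At almost all such times, \eqref{basic} yields
\[
\rho y\dot y\le-\tfrac12k_p(cy)^{1+\alpha},\qquad\text{that is,}\qquad \frac{d}{dt}\,y^{1-\alpha}\le-\kappa.
\]
In particular, once $y\le\beta$, it stays so. If $y(t)>\beta$, then $y>\beta$ on all of $[0,t]$, and integration gives $y(t)\le\vartheta(y(0),t)$. This proves \eqref{ftiss}. Under the two smallness conditions, \eqref{ftiss} keeps $y<\varepsilon$, so $x$ never reaches $\partial\cB$. \done

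\noindent\textbf{Remark 1 (large disturbances).} Let $x(0)\in\cB$ and $\|z_e(0)\|<\varepsilon$. For constant disturbances of any given size, we have $z_e\to0$, and \eqref{ftiss} for all $t\ge0$, as soon as either gain is large enough. Large $k_e$ gives \eqref{init}. For fixed $k_e$, \eqref{energy} gives $\|\tw\|^2\le2k_eV(0)$, which does not involve $k_p$. For large $k_p$, Theorem 2 then keeps $x$ in $\cB$, and Theorem 1(a) applies.

\head{Remark 2 (targets given by $f_E^*$ alone).} One may instead read Assumption 2 as saying that \emph{every} configuration with $z_e=0$ is an infinitesimally rigid target. These configurations form a compact set, so finitely many of the sets from Lemma 1 cover them. Their union $\cB$ satisfies \eqref{key} with the smallest of the constants. The sublevel sets of $\|z_e\|$ are compact, so after decreasing $\varepsilon$ we have $\|z_e\|\ge\varepsilon$ outside $\cB$. The hypothesis $x(0)\in\cB$ then follows from $\|z_e(0)\|<\varepsilon$, and the results hold on a full neighborhood of zero error.

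\section{FTISS Formation Tracking Control with Moving Leaders}

\subsection{Problem Formulation}

The leaders now share a constant velocity $v^*\in\R^d$ that the followers do not know:
\begin{equation}\label{moving}
\dot p_i=v^*\quad(i\in\mathcal V_l),\qquad \dot p_i=u_i+\omega_i\quad(i\in\mathcal V_f).
\end{equation}
Let $x$ stack the vectors $p_i-tv^*$, and let $\tw$ stack the vectors $\hat\omega_i-\omega_i+v^*$, for $i\in\mathcal V_f$.

\subsection{Stability Analysis}

\head{Theorem 3.} \textit{Under Assumptions 1 and 2, Theorems 1 and 2 hold in these variables for \eqref{moving} with the law \eqref{law}. In particular, the error dynamics is FTISS in the sense of Definition 1, and \eqref{init} implies both $z_e\to0$ and \eqref{ftiss} for all $t\ge0$. Along any closed-loop solution with $z_e\to0$, every follower's velocity tends to $v^*$.}

\pf Subtracting $tv^*$ from all positions brings the leaders to rest and changes no $g_{ij}$ or $f_{ij}$. The closed loop is again \eqref{x}--\eqref{w}, so both theorems apply.

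If $z_e\to0$, then $\gamma\to0$. For each fixed $\tau>0$, integrating \eqref{x}--\eqref{w} gives $x(t+\tau)-x(t)+\tau\tw(t)\to0$. Thus $\limsup\|\tw\|\le2\|x\|_\infty/\tau$ for every $\tau$. Hence $\tw\to0$, and $\dot x\to0$ by \eqref{x}. \done

\section{A Counterexample to Unrestricted Convergence}

This section is not used in the proofs. It shows that Assumptions 1--3 alone do not imply $z_e\to0$.

Take $d=2$, $\rho=k_p=1$, $Q=I$, any $\alpha\in(0,1)$, and the complete graph on four agents. The leaders rest at $(\pm3,0)$ and $(0,40)$, and the follower's target is $(0,30)$. This target is infinitesimally rigid, and it is the only zero of $z_e$. At $x=(0,q)$ with $q<40$, we have $\gamma=(0,h(q))$, where
\[
h(q)=3q-30-\frac{2\sqrt{909}\,q}{\sqrt{9+q^2}},\qquad h(-4)>6,\qquad \lim_{q\to-\infty}h(q)=-\infty.
\]

\noindent\textit{The initial position cannot be arbitrary.} The function $h$ has a zero $q_0<-4$. With no disturbance, the follower can remain at $(0,q_0)$ forever, with $z_e\ne0$. There $z_e^\top RR^\top z_e=0$, although the framework is infinitesimally rigid and the leader-leader entries of $z_e$ vanish. This also contradicts the eigenvalue bound as stated in \citep[Lemma 3]{CDb}.

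\medskip\noindent\textit{The disturbance cannot be arbitrary relative to the gains.} Start at the target with disturbance $(0,-W)$, where $W=2+\max_{[-4,30]}|h|^\alpha$. There is a solution $x=(0,q)$, $\tw=(0,w)$ with
\[
\dot q=-\sig(h(q))^\alpha-w,\qquad \dot w=k_eh(q),\qquad q(0)=30,\quad w(0)=W.
\]
Fix $D>4$ with $h(-D)<-W^{1/\alpha}$. By \eqref{energy} we have $|w|\le W$, so $q$ never reaches $-D$. Choose $k_e$ so small that
\[
34k_e\max_{[-4,30]}|h|<1,\qquad 2k_e\max_{-D\le q\le-4}V_1(0,q)<1.
\]
While $q\in[-4,30]$ and $w\ge W-1$, we have $\dot q\le-1$. By the first condition, $q$ therefore crosses $-4$ downward within $34$ time units, with $w$ still above $W-1$.

Suppose that $q$ first returns to $-4$ at time $t_2$. Then $\dot q(t_2)\ge0$, so $w(t_2)\le-h(-4)^\alpha<-1$. Hence $w(t_1)=0$ at some earlier time $t_1$ with $q(t_1)\in[-D,-4]$. By \eqref{energy} and the second condition, $w(t_2)^2\le2k_eV(t_1)<1$, a contradiction. So $q$ stays in $[-D,-4]$ forever. No collision occurs, and $z_e$ does not tend to zero.

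\section{Conclusion}

Local convergence and local FTISS of the law \eqref{law} follow from the differential inequality \eqref{basic} and the estimate \eqref{key}. This holds for every infinitesimally rigid target, with leaders at rest or moving at a common constant velocity. Unrestricted convergence is false, and a collision-free solution fails to reach zero error asymptotically only by accumulating at a collision or a false equilibrium.

\section*{Appendix}

\noindent\textit{Proof of Lemma 1.} Put the origin at leader 1. Let $K\subset\mathrm{SO}(d)$ be the compact group of rotations fixing every leader, acting on all followers at once. Then $\cT=Kx^*$, and $K$ preserves $z_e$, $\|\gamma\|$ and the distance to $\cT$. Let
\[
\cB=\{x:\operatorname{dist}(x,\cT)<r\},
\]
where $r>0$ is so small that the closed $r$-ball around $x^*$ is collision-free. Let $L>0$ bound $\|R\|$ on this ball. Given $x\in\overline{\cB}$, we may rotate it so that $x^*$ is a nearest point of $\cT$. Write $\delta=x-x^*$ and $R_*=R(x^*)$.

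We claim that $\delta\perp\ker R_*$. Let $R_*\xi=0$, and extend $\xi$ by zero on the leaders. By \eqref{rigid}, $\xi_i=Ap_i^*+b$ with $A$ skew-symmetric. Leader 1 gives $b=0$, so $A$ annihilates every leader's position and $e^{sA}\in K$ for all real $s$. Thus $\|x-e^{sA}x^*\|^2$ is smallest at $s=0$, where its derivative is $-2\delta^\top\xi$. This proves the claim.

The fixed matrix $\rho R_*^\top R_*$ is injective on $(\ker R_*)^\perp$, so $\|\rho R_*^\top R_*\delta\|\ge2\mu\|\delta\|$ for a constant $\mu>0$. Since $z_e(x^*)=0$, Taylor's formula gives
\[
\gamma(x)=\rho R_*^\top R_*\delta+O(\|\delta\|^2).
\]
After decreasing $r$, we obtain
\[
\mu\|\delta\|\le\|\gamma\|\le\rho L\|z_e\|\le\rho L^2\|\delta\|,
\]
where the last two inequalities follow from $\gamma=\rho R^\top z_e$ and the mean value inequality. Hence $\|\gamma\|\ge(\mu/L)\|z_e\|$. On $\partial\cB$ we have $\|\delta\|=r$, and so $\|z_e\|\ge\mu r/(\rho L)$. Take $c=\mu/L$ and $\varepsilon=cr/\rho$. \done

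\end{document}
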